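# The High-SNR Cost of Linear Thresholding in Sparsity Pattern Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a Gaussian sampling matrix, the number of samples that thresholding needs for approximate support recovery stops decreasing once the SNR is large. This paper determines what happens when the matrix, the linear filters and the fixed thresholds are all optimized. The signal entries are i.i.d. with finite variance and are non-zero with a small probability $\Omega$. If the non-zero values take both signs, the saturation is unavoidable. If they are positive, it disappears. As $\Omega\to0$ and $\mathsf{SNR}\to\infty$ with $\log\mathsf{SNR}=o(\log(1/\Omega))$, the least sampling rate for an error fraction $\alpha$ is asymptotic to $4\varphi(\alpha)\,\Omega\log(1/\Omega)/\log\mathsf{SNR}$, with $\varphi$ explicit. In this regime, thresholding needs a factor $2\varphi(\alpha)/(1-\alpha)\ge 2e$ more samples than optimal estimation.

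## 1 Introduction

A basic task in compressed sensing is to locate the non-zero entries of a sparse vector $\mathbf x\in\mathbb R^n$ from $m$ noisy samples

$$\mathbf y=A\mathbf x+\mathbf w. \tag{1}$$

If a fixed fraction $\Omega$ of the entries is non-zero and the signal-to-noise ratio (SNR) is finite, perfect recovery from Gaussian samples requires $m/n\to\infty$ [2]. Reeves and Gastpar [1] showed that if a fraction $\alpha$ of errors is tolerated, a finite sampling rate $\rho=m/n$ suffices even for the *maximum correlation* (MC) estimator, which simply thresholds $A^T\mathbf y$. They also found that its rate, unlike that of combinatorial search, levels off as the SNR grows. They described this as the cost of its efficiency. The same saturation is discussed in [3], and it persists for the linear MMSE filter [4].

These results concern i.i.d. matrices, so they leave open whether the cost is due to thresholding or to the matrix. If the matrix can be designed, polynomial running time is no restriction at all, since a block-diagonal matrix can be decoded by exhaustive search in each block. The substantive question is what can be done with one linear statistic per entry.

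That question has also arisen for feature readout in neural networks. Garg, Kleinberg and Peng [6] show that noiseless readout of *every* $k$-sparse vector needs roughly $k^2$ dimensions. For random supports, Ivanitskiy et al. [7] give sufficient conditions of order $k\log n$, and Cowsik et al. [8] analyze designs whose interference is Gaussian. These results do not determine the optimal dependence on the SNR.

The contribution of this paper is to find that dependence, for small $\Omega$ and over all matrices, filters and fixed thresholds. For positive signals, thresholding can exploit large SNR, and we obtain its exact first-order sampling rate when the SNR is large but subpolynomial in $1/\Omega$. For signals with both signs, no design removes the saturation. Table 1 summarizes the results, with

$$\varphi(\alpha)=\begin{cases}1\big/\log\frac1{1-\alpha}, & 0<\alpha\le 1-1/e,\\[2pt] e(1-\alpha), & 1-1/e\le\alpha<1.\end{cases}\tag{2}$$

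| Matrix | Estimator | Coefficients | $\rho/(\Omega\log\frac1\Omega)$ | Source |
|---|---|---|---|---|
| Gaussian | MC | any | $\Theta(1)$ | [1] |
| best | linear thresholding | both signs | $\Theta(1)$ | this paper |
| best | linear thresholding | positive | $\sim4\varphi(\alpha)/\log\mathsf{SNR}$ | this paper |
| best | optimal | any | $\sim2(1-\alpha)/\log\mathsf{SNR}$ | [4, 5] |

Table 1: Sampling rates for $1\ll\log\mathsf{SNR}\ll\log(1/\Omega)$.

The construction combines the collision structure of slotted ALOHA [9] with columns in convex position, a device familiar from nonnegative sparse recovery [10]. The main work is the converse, which assumes no structure in the matrix. It adapts the square-root law for approximating convex surfaces [11, 12], using Minty's parametrization [13] and Milman's ellipsoids [14]. Its last step resembles the random-ordering proof of Turán's theorem [15]. Turán's theorem is also used in [6].

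## 2 Problem Formulation

### 2.1 Notation

Logarithms are natural and $z_+=\max(z,0)$. The columns of $A$ are $a_1,\dots,a_n$. A *body* is a compact convex set with non-empty interior. The polar of a symmetric body $\mathcal P$ is $\mathcal P^\circ=\{\beta:\langle\beta,y\rangle\le1\ \forall y\in\mathcal P\}$. Entropy and mutual information are written $\mathsf H$ and $\mathsf I$.

### 2.2 Sampling Rate and Distortion

Fix a distribution $\mu$ on $\mathbb R\setminus\{0\}$ with second moment $P<\infty$. The entries of $\mathbf X$ are independent. Each is zero with probability $1-\Omega$, and otherwise is *active* and drawn from $\mu$. The support $\underline K$ therefore has binomial size, whereas in [1] its size is fixed. The samples are

$$\mathbf Y=A\mathbf X+\mathbf W,\qquad \|A\|_F^2\le m,\qquad \mathbf W\sim\mathcal N(0,\sigma^2I),\qquad \mathsf{SNR}=\Omega P/\sigma^2. \tag{3}$$

This is the power normalization of [1, 4]. The matrix is otherwise arbitrary.

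An estimate $\hat{\underline K}$ has *distortion* $\alpha\in(0,1)$ if

$$\mathbb E|\underline K\setminus\hat{\underline K}|\le\alpha\Omega n\qquad\text{and}\qquad \mathbb E|\hat{\underline K}\setminus\underline K|\le\alpha\Omega n. \tag{4}$$

Block-diagonal repetition preserves (3), (4) and $m/n$, and it makes both error counts concentrate. So, up to an arbitrarily small change in $\alpha$, (4) is equivalent to the vanishing error probability required in [1].

### 2.3 Estimators

A *linear thresholding* (LT) estimator has the form

$$\hat{\underline K}=\{i:\ \langle b_i,\mathbf Y\rangle\notin[t_i^-,t_i^+]\}. \tag{5}$$

The filters $b_i\in\mathbb R^m$ and the thresholds, which may be infinite, can depend on $A$ and on all parameters of the model. The class contains the MC and linear MMSE estimators with fixed thresholds. Our lower bounds do not cover thresholds computed from $\mathbf Y$. The rule in [1] keeps a prescribed number of the largest statistics, but for Gaussian matrices its threshold is asymptotically deterministic.

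The *sampling rate function* $\rho_{\rm LT}(\alpha)$ is the infimum of $m/n$ over all dimensions, matrices and LT estimators satisfying (3) and (4).

## 3 Results

Throughout, $\alpha$ and $\mu$ are fixed. The first result shows that saturation can be avoided for positive coefficients.

**Theorem 1 (Achievability).** *Suppose that $\mu$ is concentrated on $(0,\infty)$. As $\Omega\to0$ and $\mathsf{SNR}\to\infty$,*

$$\rho_{\rm LT}(\alpha)\le(1+o(1))\,\varphi(\alpha)\,\Omega\left(\frac{4\log(1/\Omega)}{\log\mathsf{SNR}}+3\right).$$

The main result is the corresponding lower bound.

**Theorem 2 (Converse).** *Suppose that $\mu$ is concentrated on $(0,\infty)$. For every $\epsilon>0$ there are $C<\infty$ and $\Omega_0>0$ such that, for all $\Omega<\Omega_0$ and all $\mathsf{SNR}\ge1$,*

$$\rho_{\rm LT}(\alpha)\ge\big(4\varphi(\alpha)-\epsilon\big)\frac{\Omega\log(1/\Omega)}{\log\mathsf{SNR}+C}.$$

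**Corollary 1 (Positive Coefficients).** *Suppose that $\mu$ is concentrated on $(0,\infty)$. If $\Omega\to0$ and $\mathsf{SNR}\to\infty$ with $\log\mathsf{SNR}=o(\log(1/\Omega))$, then*

$$\rho_{\rm LT}(\alpha)\sim4\varphi(\alpha)\,\frac{\Omega\log(1/\Omega)}{\log\mathsf{SNR}}. \tag{6}$$

This includes letting $\Omega\to0$ at fixed SNR and then letting the SNR grow. If the SNR is polynomial in $1/\Omega$ or larger, the two theorems leave an additive gap of order $\Omega$, which we do not close.

The right side of (6) does not involve $\mu$. It also governs a deterministic class of coefficients.

**Corollary 2 (Coefficients Bounded Below).** *Suppose that entry $j$, when active, takes an unknown value $s_j\ge\sqrt B$, and that (4) must hold for all such values. With $\mathsf{SNR}=\Omega B/\sigma^2$, formula (6) holds in the same regime.*

Indeed, the construction for Theorem 1 works for all such values, and Theorem 2 applies to $s_j\equiv\sqrt B$.

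The last result shows that the sign assumption is necessary.

**Theorem 3 (Coefficients of Both Signs).** *Suppose that $\mu$ gives positive mass to both half-lines. There are constants $0<c<C<\infty$ such that, for all sufficiently small $\Omega$ and all $\mathsf{SNR}\in(0,\infty)$,*

$$c\le\frac{\rho_{\rm LT}(\alpha)}{(1+1/\mathsf{SNR})\,\Omega\log(1/\Omega)}\le C.$$

The proofs are in the appendices.

## 4 Illustration of Results

In the regime of Corollary 1, the best rate over all matrices and all estimators is asymptotic to $2(1-\alpha)\Omega\log(1/\Omega)/\log\mathsf{SNR}$. The lower bound is in [5]. The upper bound follows from [4, Theorem 1] by leaving a fraction of nearly $\alpha$ of the entries unsampled. Table 2 compares the constants.

| $\alpha$ | Optimal: $2(1-\alpha)$ | Thresholding: $4\varphi(\alpha)$ | Ratio |
|---|---|---|---|
| 0.01 | 1.98 | 398.0 | 201.0 |
| 0.1 | 1.80 | 38.0 | 21.1 |
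| 0.2 | 1.60 | 17.9 | 11.2 |
| 0.5 | 1.00 | 5.77 | 5.77 |
| $\ge1-1/e$ | $2(1-\alpha)$ | $4e(1-\alpha)$ | $2e$ |

Table 2: The asymptotic cost of thresholding for positive coefficients.

The ratio is a product of two factors. The factor 2 is geometric. A halfspace that cuts off a spherical cap of radius $\theta$ has a margin of order only $\theta^2$, and this margin must exceed the noise. Each sample therefore carries $\frac14\log\mathsf{SNR}$ nats in place of $\frac12\log\mathsf{SNR}$.

The other factor, $\varphi(\alpha)/(1-\alpha)$, is the reciprocal of the best throughput of slotted ALOHA with loss probability at most $\alpha$. Theorem 2 shows that overlapping blocks, unequal powers and interference nulling cannot improve on it to first order.

## Appendix A: Proof of Theorem 1

In all appendices we write

$$p=\Omega,\quad k=pn,\quad \ell=\log(1/p),\quad h=\log\mathsf{SNR},\quad M_{ij}=\langle b_i,a_j\rangle .$$

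The interference and noise in test $i$ is $I_i=\langle b_i,\mathbf Y\rangle-M_{ii}X_i$. It is independent of $X_i$.

Let $g=h/\sqrt{\mathsf{SNR}}$ and $r=1+\lceil2\ell/\log(1/(2g))\rceil$. Then

$$4\ell/h\le r+1\le(4+o(1))\ell/h+3 .$$

A cap $\{v:\langle v,v'\rangle>1-g\}$ on the unit sphere of $\mathbb R^r$ has normalized measure at most $(2g)^{(r-1)/2}\le p$. So for fixed $\lambda\in(0,1]$, a greedy choice gives $n_0=\lfloor\lambda/p\rfloor$ unit vectors $v_j$ with pairwise inner products at most $1-g$. Form a block with $r+1$ rows and $n_0$ columns by setting

$$a_j=c\,(1,v_j),\qquad b_i=\frac{(g-1,\,v_i)}{cg},\qquad c^2=\frac{r+1}{2n_0}.$$

The block meets the power constraint. Moreover $M_{ii}=1$, and $M_{ij}\le0$ for $j\ne i$. The noise variance in each test is

$$\sigma^2\|b_i\|^2\le\frac{4P}{(r+1)h^2}\le\frac{P}{\ell h}.$$

Declare $i$ active if $\langle b_i,\mathbf Y\rangle>t$, where $t=2\sqrt{P/h}\to0$. The interference is never positive, so the false alarm probability is at most $p^2$. An active entry is detected if it is the only active entry of the block, its value exceeds $2t$, and its noise exceeds $-t$. This has probability $e^{-\lambda}-o(1)$.

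Cover a fraction $u\le1$ of the entries by such blocks and declare the other entries inactive. Then (4) eventually holds if $ue^{-\lambda}>1-\alpha$, and the rate is $(1+o(1))(u/\lambda)\,p\,(r+1)$. The infimum of $u/\lambda$ under this constraint is $\varphi(\alpha)$. ∎

## Appendix B: Proof of Theorem 2

To a set $U$ of tests we attach the body of sample vectors to which those tests barely respond. We then feed independent, very sparse signals to the matrix. Each signal disables some tests, which we discard, and so the body grows. We show that its log-volume grows by about $2\ell$ for each entry that a surviving test detects. The power constraint limits the total growth to about $mh/2$.

Fix a scheme satisfying (3) and (4). By repetition we may assume $k\ge1$. We use constants $\eta,L,N,\delta,\zeta,\Lambda$, chosen in that order. The integers $L,N$ and the number $\Lambda$ are large, and the others are small. Put $\gamma=(N+2)\delta<1$. The terms $O(\cdot)$ and $o(1)$ refer to $p\to0$. They may depend on these constants and on $\alpha,\mu$, but not on the scheme or the SNR.

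### B.1 A square-root law

We use Milman's theorem [14]. There is a universal $C_0$ such that every symmetric body $\mathcal P\subset\mathbb R^m$ has a centered ellipsoid $\mathcal E$ of equal volume with the following properties. Each of $\mathcal P,\mathcal E$ is covered by $e^{C_0m}$ translates of the other, and the same holds for $\mathcal P^\circ,\mathcal E^\circ$.

**Lemma 1.** *Let $\mathcal P\subset\mathcal P'$ be symmetric bodies in $\mathbb R^m$ and let $0<\varepsilon\le1$. For a universal $C$, the set $\mathcal P'\times\mathcal P^\circ$ can be partitioned into at most*

$$(C/\varepsilon)^m\left(\operatorname{vol}\mathcal P'/\operatorname{vol}\mathcal P\right)^{1/2}$$

*cells such that $\langle\beta-\beta',y-y'\rangle\le\varepsilon$ whenever $(y,\beta)$ and $(y',\beta')$ lie in the same cell.*

*Proof.* Let $\mathcal E,\mathcal E'$ be Milman ellipsoids of $\mathcal P,\mathcal P'$. Apply a linear map to $y$ and its inverse transpose to $\beta$, so that $\mathcal E$ is the unit ball $\mathcal B$ and $\mathcal E'=D^2\mathcal B$ with $D$ positive and diagonal.

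Cover $\mathcal P'\times\mathcal P^\circ$ by $e^{2C_0m}$ translates of $\mathcal E'\times\mathcal B$. On each translate, the vector $D^{-1}y+D\beta$ ranges in a translate of $2D\mathcal B$. By comparison of volumes, this set is covered by $(5/\sqrt\varepsilon)^m\prod_j\max(1,D_{jj})$ balls of radius $\sqrt\varepsilon$. For two pairs mapped into the same ball,

$$4\langle\beta-\beta',y-y'\rangle\le\|D^{-1}(y-y')+D(\beta-\beta')\|^2\le4\varepsilon .$$

Finally, since $\mathcal P+\mathcal P'\subset2\mathcal P'$,

$$\prod_j\max(1,D_{jj}^2)\le\frac{\operatorname{vol}(\mathcal E+\mathcal E')}{\operatorname{vol}\mathcal E}\le e^{2C_0m}\,2^m\,\frac{\operatorname{vol}\mathcal P'}{\operatorname{vol}\mathcal P}.\qquad∎$$

### B.2 The structure of a single test

Choose $s_0>0$ with $\mu((s_0,\infty))\le\eta$ and $\eta_0:=\mu([s_0,\infty))>0$. Put $\Delta=\eta_0/N$. Assign each index independently to one of the classes $1,\dots,N$, each with probability $\Delta$, and otherwise to class $0$. Call this assignment $\omega$.

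Given $\omega$, each entry is active with probability $p$. Its value is drawn from $\mu$ conditioned on $[s_0,\infty)$ in classes $1,\dots,N$, and conditioned on $(0,s_0)$ in class $0$. This reproduces the law of $\mathbf X$. Choose $s_1>0$ such that, in every class, an active value is at least $s_1$ with probability at least $1-\eta$.

From now on, probabilities are conditional on $\omega$ unless $\mathbb E_\omega$ is written. We have $I_i=\sum_{l=0}^{N+1}I_{il}$ with independent terms, where $I_{il}$ comes from class $l$ and $I_{i,N+1}$ is the noise.

Change the sign of test $i$ if necessary so that $M_{ii}\ge0$, and define

$$d_i=\mathbb P(I_i+s_0M_{ii}>t_i^+).$$

If a value at most $s_0$ is detected, then either this event occurs or $I_i<t_i^-$. By (4), the average false alarm probability is at most $2p$. Hence $\frac1n\sum_i\mathbb E_\omega d_i\ge1-\alpha-\eta-2p$.

**Lemma 2.** *There are a constant $C_1=C_1(\eta,\mu)$ and a set $V=V(\omega)$ with*

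$$\frac1n\sum_i\mathbb E_\omega\big[d_i\mathbf 1(i\in V)\big]\ge1-\alpha-2\eta-o(1) \tag{7}$$

*such that the following holds for small $p$. Each test $i\in V$ can be rescaled by a positive factor, and given numbers $\lambda_i\ge0$ and $c_{il}$, so that for $1\le l\le N$:*

(a) $\sigma^2\|b_i\|^2\le4/(\delta\ell)$;

(b) $\mathbb P(I_{il}>c_{il})\le p^\delta$ *and* $\mathbb P(I_{il}>\theta_{il})\le p^{1-\gamma}$, *where* $\theta_{il}=c_{il}+s_0M_{ii}-1$;

(c) $\sum_{l=1}^N\mathbb P(I_{il}<c_{il}-\frac12)\le C_1$;

(d) $d_i\le e^{-(1-\eta)\lambda_i}+o(1)$;

(e) $\mathbb P(I_{il}\ge c_{il}-\Lambda)\ge e^{-\Delta\lambda_i}-2\zeta$.

*Neither these quantities nor the event $i\in V$ depends on the class of $i$ itself.*

*Proof.* List the indices $j\ne i$ in increasing order of $M_{ij}$, and also in decreasing order. Call $i$ *balanced* if every initial segment of either list, of length $r\le C_1/p$, has at most $\Delta r+p^{-2/3}$ members in each class $l\ge1$. By Kolmogorov's maximal inequality, this fails with probability $o(1)$ over $\omega$.

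Let $V$ consist of the balanced $i$ with $d_i\ge\eta$ and $\mathbb P(I_i>t_i^+)\le p\ell$. Markov's inequality gives (7).

Fix $i\in V$. For $0\le l\le N+1$, choose quantiles $c_{il}$ with

$$\mathbb P(I_{il}>c_{il})\le p^\delta\le\mathbb P(I_{il}\ge c_{il}).$$

Let $\bar c=\sum_lc_{il}$ and $u=\bar c+s_0M_{ii}-t_i^+$, so that $d_i=\mathbb P(I_i>\bar c-u)$. The event

$$\mathcal A=\Big\{c_{il}-I_{il}\ge0\text{ for all }l,\quad \sum_l(c_{il}-I_{il})<u\Big\}$$

has probability at least $d_i-(N+2)p^\delta\ge\eta/2$. Hence $u>0$, and we rescale the test so that $u=1$.

(a) The noise exceeds $c_{i,N+1}/2$ with probability $o(1)$. Since $\mathbb P(\mathcal A)\ge\eta/2$, this forces $c_{i,N+1}<2$. Also $c_{i,N+1}\ge\sigma\|b_i\|\sqrt{\delta\ell}$.

(b) The first bound holds by definition. If $I_{il}>\theta_{il}$ and the other $N+1$ terms reach their quantiles, then $I_i>t_i^+$. Thus $\mathbb P(I_{il}>\theta_{il})\,p^{(N+1)\delta}\le p\ell$, which gives the second.

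(c) Let $R$ count the $l\in\{1,\dots,N\}$ with $I_{il}<c_{il}-\frac12$. On $\mathcal A$ we have $R\le1$. By independence, $\eta/2\le\mathbb Ee^{1-R}\le e^{1-\mathbb ER/2}$, which bounds $\mathbb ER$.

(d) Esseen's inequality [16] states that a sum of independent variables $\xi_j$ lies in a given unit interval with probability at most $C(\sum_j\mathbb E\min(1,\tilde\xi_j^2))^{-1/2}$. Here $C$ is universal and $\tilde\xi_j$ is the difference of two independent copies of $\xi_j$. Since $\mathbb P(\bar c-1<I_i\le\bar c)\ge\eta/2$, it gives

$$p\sum_{j\ne i}\min(1,s_1^2M_{ij}^2)\le C_1 \tag{8}$$

for a constant depending only on $\eta$ and $\mu$. Balance has not been used so far.

Call $j$ a *veto* if $M_{ij}<-1/s_1$. Let $\lambda_i\le C_1$ be $p$ times the number of vetoes, and let $I^-$ be their contribution to $I_i$. Then

$$\mathbb P(I_i-I^->\bar c)\le\mathbb P(I_i>\bar c)/\mathbb P(I^-=0)=o(1).$$

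Therefore $d_i\le\mathbb P(I^->-1)+o(1)$. A single active veto with value at least $s_1$ makes $I^-<-1$, and (d) follows.

(e) Let $I^\circ$ be the part of $I_{il}$ coming from indices with $|M_{ij}|\le1/s_1$. By (8) and balance, $\mathbb P(I^\circ\ne I_{il})\le C_1\Delta+o(1)\le\eta/4$ when $N\ge8C_1/\eta$. Using $\mathcal A$, we get $\mathbb P(I^\circ>c_{il}-1)\ge\eta/4$.

By (8), the variance of $I^\circ$ is bounded in terms of $\eta$ and $\mu$. Chebyshev's inequality then gives $\mathbb P(I^\circ<c_{il}-\Lambda)\le\zeta$ for large $\Lambda$. Finally, $I_{il}\ge I^\circ$ if no veto in class $l$ is active. By balance, this has probability at least $e^{-\Delta\lambda_i}-o(1)$. ∎

### B.3 The volume budget

Using the rescaled tests, define for $U\subset V$ the symmetric body

$$\mathcal P(U)=\Big\{y\in\mathbb R^m:\ \|y\|\le\sqrt{mp},\quad \sum_{i\in U}\big(|\langle b_i,y\rangle|-1\big)_+\le k\Big\}.$$

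Let $\Phi(U)=\log\operatorname{vol}\mathcal P(U)$. The body grows as $U$ shrinks.

We will use the following observation twice. Suppose that a random vector $z$ satisfies

$$\mathbb P(|\langle b_i,z\rangle|>r)\le p^{2r}\qquad\text{for all }r\ge1,\ i\in U. \tag{9}$$

Then the sum in the definition of $\mathcal P(U)$ has mean at most $np^2$, so it exceeds $k$ with probability at most $p$.

Take $z=\kappa\mathbf W$ with $\kappa^2=\min(\delta/16,\,1/(4P))$. It satisfies (9) on $V$ by Lemma 2(a), and $\mathbb E\|z\|^2\le mp/4$. So $z\in\mathcal P(V)$ with probability at least $\frac12$. Bounding the density of $z$ gives $\operatorname{vol}\mathcal P(V)\ge\frac12(2\pi\kappa^2\sigma^2)^{m/2}$. The ball of radius $\sqrt{mp}$ has volume at most $(2\pi ep)^{m/2}$. Hence

$$\Phi(U)-\Phi(V)\le mh/2+O(m)\qquad\text{for all }U\subset V. \tag{10}$$

### B.4 Localizing a layer

A *layer* of class $l\in\{1,\dots,N\}$ is an independent copy $\mathbf X'$ of $\mathbf X$ with the entries outside class $l$ set to zero. Let $y=A\mathbf X'$. Then $\langle b_i,y\rangle$ equals $M_{ii}X_i'$ plus an independent copy of $I_{il}$. In this subsection and the next we omit the subscript $l$ from $c_{il}$ and $\theta_{il}$.

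Say that $i\in V$ *survives* the layer if $\langle b_i,y\rangle\ge c_i-\Lambda$. The next lemma locates $y$, up to directions that the survivors barely see, using only $O(m)$ nats.

**Lemma 3.** *There is a discrete function $Z$ of $y$, with $\mathsf H(Z)=O(m)$, that determines a set $U_Z\subset V$, a point $\hat y$, and whether a certain event $\mathcal G$ occurs, such that:*

1. *$\mathbb P(\mathcal G)\ge1-2\zeta$, and $y-\hat y\in\mathcal P(U_Z)$ on $\mathcal G$;*
2. *all but at most $2\zeta n$ survivors belong to $U_Z$.*

*Proof.* Let $\varepsilon=p^{\delta/2}$. Say that $i\in V$ is *high* at $y$ if $\langle b_i,y\rangle>c_i$. By Lemma 2(b), this has probability at most $2\varepsilon^2$.

Let $\mathcal G$ be the event that at most $\varepsilon n$ tests are high and $\|y-\mathbb Ey\|\le\Lambda\sqrt{mp}$. The power constraint gives $\mathbb E\|y-\mathbb Ey\|^2\le mpP/\eta_0$. So $\mathbb P(\mathcal G)\ge1-2\zeta$ for large $\Lambda$ and small $p$. Off $\mathcal G$, put $U_Z=V$ and $\hat y=0$.

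We use the $\varepsilon$-net theorem [17]. For a family of subsets of $\{1,\dots,n\}$ with VC dimension $d$, and any $\varepsilon'\in(0,1)$, some set of $O((d/\varepsilon')\log(2/\varepsilon'))$ indices meets every member of size at least $\varepsilon'n$.

For two points of $\mathbb R^m$, consider the set of tests that are high at exactly one of them. These sets have VC dimension $O(m)$, and the same is true with survival in place of being high. Take an $\varepsilon$-net for the first family and a $\zeta$-net for the second. Let $Z_0$ record $\mathbf 1_{\mathcal G}$, which members of the first net are high, and which members of the second survive. Then

$$\mathsf H(Z_0)\le O(m\ell/\varepsilon)\cdot O(\varepsilon^2\ell)+O(m)=O(m).$$

Suppose that $\mathcal G$ occurs. The points within distance $\Lambda\sqrt{mp}$ of $\mathbb Ey$ that have the same two patterns as $y$ form a convex set determined by $Z_0$. Let $\mathcal K$ be a sufficiently small closed neighborhood of this set. By the net properties, every $y'\in\mathcal K$ satisfies

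- $\langle b_i,y'\rangle\le c_i+1$ for all but $2\varepsilon n$ tests in $V$;
- $\langle b_i,y'\rangle\ge c_i-\Lambda-1$ for all but $\zeta n$ survivors.

Next we symmetrize by a classical averaging argument [18]. The volume of $(\mathcal K-\bar y)\cap(\bar y-\mathcal K)$, integrated over $\bar y\in\mathcal K$, equals $2^{-m}(\operatorname{vol}\mathcal K)^2$. So there is $\bar y\in\mathcal K$ for which this symmetric body, call it $\mathcal S$, has volume at least $2^{-m}\operatorname{vol}\mathcal K$.

Let $U^*=\{i\in V:\langle b_i,\bar y\rangle\ge c_i-\Lambda-1\}$. It contains all but $\zeta n$ survivors. Every $z\in\mathcal S$ has $\bar y+z\in\mathcal K$, and so $\langle b_i,z\rangle\le\Lambda+2$ for all but $2\varepsilon n$ tests in $U^*$. Now take $z$ uniform on $\mathcal S$ and define

$$U_Z=\{i\in U^*:\ \mathbb P(|\langle b_i,z\rangle|>\Lambda+2)\le\sqrt\varepsilon\}.$$

By symmetry and Markov's inequality, $|U^*\setminus U_Z|\le4\sqrt\varepsilon\,n\le\zeta n$. This proves the second assertion.

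For $b_i\ne0$, the variable $\langle b_i,z\rangle$ has a symmetric log-concave density [19]. Thus $t\mapsto\mathbb P(|\langle b_i,z\rangle|>t)$ is log-concave on $[0,\infty)$ and equals 1 at $t=0$. For $i\in U_Z$ and $r\ge1$, it follows that

$$\mathbb P\big(|\langle b_i,z\rangle|>r(\Lambda+2)\big)\le\varepsilon^{r/2}.$$

Hence $z/\Lambda'$ satisfies (9) on $U_Z$, where $\Lambda'=8(\Lambda+2)/\delta$. It also has norm at most $\sqrt{mp}$. So $\mathcal S'=\mathcal S\cap\Lambda'\mathcal P(U_Z)$ has at least half the volume of $\mathcal S$.

Since $\mathcal S'\subset\mathcal K-\bar y$, the number of translates of $\mathcal S'/\Lambda'$ needed to cover $\mathcal K$ is at most

$$\frac{\operatorname{vol}(\mathcal K+\mathcal S'/(2\Lambda'))}{\operatorname{vol}(\mathcal S'/(2\Lambda'))}\le2(8\Lambda')^m .$$

Let $Z$ consist of $Z_0$ and the index of a translate containing $y$, and let $\hat y$ be the center of that translate. Then $y-\hat y\in\mathcal S'/\Lambda'\subset\mathcal P(U_Z)$. ∎

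### B.5 The gain from one layer

Fix $U\subset V$. Let $T$ be the support of a layer, and put

$$T^+=\{i\in T\cap U:\ \langle b_i,y\rangle\ge\theta_i+\tfrac12\}.$$

**Lemma 4.**

$$\mathbb E\,\Phi(U\cap U_Z)-\Phi(U)\ \ge\ 2(1-\gamma)\,\ell\,\big(\mathbb E|T^+|-4\sqrt\zeta\,k\big)-O(m+k).$$

*Proof.* Form a set $\mathcal D\supset T$ by adding each other index of the class independently with probability $p^\gamma$. Given $\mathcal D$, its members lie in $T$ independently, each with probability at most $p^{1-\gamma}$. For $i\in\mathcal D\cap U$ define

$$g_i=\min\big(1,\,2(\langle b_i,y\rangle-\theta_i)_+\big),\qquad \beta=\sum_ig_ib_i,\qquad F=\{i:g_i>0\}.$$

Lemma 2(b) gives $\mathbb E|F|\le2k$. Call the layer *regular* if $\mathcal G$ occurs and $|F|\le\Lambda k$. For $\Lambda\ge2/\zeta$, this has probability at least $1-3\zeta$.

Every $z\in\mathcal P(U)$ satisfies $\langle\beta,z\rangle\le|F|+k$. So for a regular layer,

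$$\Big(y-\hat y,\ \frac{\beta}{(\Lambda+1)k}\Big)\in\mathcal P(U\cap U_Z)\times\mathcal P(U)^\circ .$$

Apply Lemma 1 with $\varepsilon=\zeta/(2\Lambda+2)$. Let $Z'$ be the cell containing this pair, or a special symbol if the layer is not regular. Then

$$\mathsf H(Z,Z')\le\tfrac12\big(\mathbb E\,\Phi(U\cap U_Z)-\Phi(U)\big)+O(m). \tag{11}$$

Each $g_i$ is a nondecreasing 2-Lipschitz function of $\langle b_i,y\rangle$. Two regular realizations with the same $(\mathcal D,Z,Z')$ therefore satisfy

$$\sum_i(g_i-g_i')^2\le2\langle\beta-\beta',y-y'\rangle\le\zeta k .$$

For each value of $(\mathcal D,Z,Z')$ arising from a regular layer, choose one such realization and let $\hat F$ be its set $F$. For the other values let $\hat F=\emptyset$. Then $|\hat F|\le\Lambda k$ always. Since $g_i=1$ on $T^+$, regular layers have $|T^+\setminus\hat F|\le\zeta k$. Using $\mathbb E|T|^2\le2k^2$ and the Cauchy–Schwarz inequality for the other layers,

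$$\mathbb E|T\cap\hat F|\ge\mathbb E|T^+|-4\sqrt\zeta\,k. \tag{12}$$

If $T$ were independent of $\hat F$ given $\mathcal D$, the mean of $\exp((1-\gamma)\ell\,|T\cap\hat F|)$ would be at most $2^{\Lambda k}$. The Donsker–Varadhan variational inequality for relative entropy thus gives

$$(1-\gamma)\,\ell\,\mathbb E|T\cap\hat F|\le\mathsf I(T;\hat F\mid\mathcal D)+\Lambda k\le\mathsf H(Z,Z')+\Lambda k .$$

Combining this with (11) and (12) proves the lemma. ∎

### B.6 Summing over layers

Take $LN$ independent layers, cycling $L$ times through the classes $1,\dots,N$. Let $U_0=V$ and $U_a=U_{a-1}\cap U_{Z_a}$, where $Z_a$ belongs to layer $a$. The set $U_{a-1}$ is independent of layer $a$, so Lemma 4 applies with $U=U_{a-1}$. Summing over $a$ and using (10),

$$(1-\gamma)\,\ell\,\Big(\sum_{a=1}^{LN}\mathbb E|T_a^+|-4LN\sqrt\zeta\,k\Big)\le\frac{mh}4+O(m+k). \tag{13}$$

It remains to bound the sum from below. By Lemma 2(e) and Lemma 3, every $V'\subset V$ satisfies

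$$\sum_{i\in V'}\mathbb P(i\in U_{a-1})\ge\sum_{i\in V'}e^{-(a-1)\Delta\lambda_i}-4a\zeta n .$$

Active values in a layer are at least $s_0$. So an active index $i\in U_{a-1}$ lies in $T_a^+$ whenever its interference is at least $c_{il}-\frac12$, where $l$ is the class of the layer.

Now average over $\omega$. Index $i$ has class $l$ with probability $\Delta$, independently of the quantities in Lemma 2. Using Lemma 2(c), and bounding a Riemann sum by its integral, we obtain

$$\frac1k\sum_a\mathbb E_\omega\mathbb E|T_a^+|\ \ge\ \frac1n\sum_i\mathbb E_\omega\Big[\mathbf 1(i\in V)\int_0^{L\eta_0}e^{-x\lambda_i}dx\Big]-\frac{LC_1}N-4(LN)^2\zeta. \tag{14}$$

Define $\psi_L(d)=\int_0^{L\eta_0}d^{\,x}dx$. It is continuous and increasing on $[0,1]$, with $\psi_L(0)=0$. By Lemma 2(d), the integral in (14) is at least $(1-\eta)\psi_L(d_i)-o(1)$.

As $L\to\infty$, $\psi_L(d)$ increases to $1/\log(1/d)$. The lower convex envelope of this limit equals $ed$ for $d\le1/e$ and $1/\log(1/d)$ for $d\ge1/e$. That is, it equals $\varphi(1-d)$. Let $\tau$ be the tangent line to the envelope at $d=1-\alpha$. By Dini's theorem applied to $\min(\psi_L,\tau)$, we can choose $L$ so that $\psi_L\ge\tau-\eta$ on $[0,1]$. By (7), the first term on the right of (14) is then at least

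$$(1-\eta)\big(\tau(1-\alpha-2\eta)-\eta\big)-o(1).$$

For small $\eta$ and $p$, this is arbitrarily close to $\varphi(\alpha)$. Having chosen $\eta$ and $L$, take $N$ large, then $\delta$ small so that $\gamma$ is small, and then $\zeta$ small. Averaging (13) over $\omega$ gives

$$\big(4\varphi(\alpha)-\epsilon/2-o(1)\big)\,k\ell\le m\,(h+O(1))+O(k).$$

Since $\ell\to\infty$, Theorem 2 follows. ∎

## Appendix C: Proof of Theorem 3

**Upper bound.** Give $A$ i.i.d. $\mathcal N(0,1/(4n))$ entries. Use $b_i=a_i/\|a_i\|^2$ and thresholds $\pm t$, where $\mu([-2t,2t])<\alpha/8$. Given $a_i$ and $\mathbf X$, the variable $I_i$ is a centered Gaussian. As $n\to\infty$, its variance tends to $(pP+4\sigma^2)/\rho$.

Take $\rho=4\ell(pP+4\sigma^2)/t^2$. Then $\limsup_n\mathbb P(|I_i|>t)\le p^2$, so both expected error counts are eventually below $\alpha k/4$. Also $\mathbb E\|A\|_F^2=m/4$. By Markov's inequality, some realization of $A$ satisfies (3) and (4).

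**Lower bound.** Let $\eta=(1-\alpha)/8$. Choose $u$ with $\mu([-u,u])\ge1-\eta$. Choose $s>0$ such that $[s,\infty)$ and $(-\infty,-s]$ both have mass at least $s$.

For small $p$, at least $3\eta n$ tests have detection probability at least $4\eta$ and false alarm probability at most $p\ell$. Call these tests *good*. After rescaling and a possible change of sign, a good test has $|M_{ii}|=1$ and a threshold $t$ with

$$\mathbb P(I_i>t)\le p\ell,\qquad \mathbb P(I_i>t-u)\ge\eta .$$

Put $w_j=\min(1,|M_{ij}|)$. We claim that, for some $C_2=C_2(\alpha,\mu)$,

$$\sigma^2\|b_i\|^2\le C_2/\ell,\qquad p\sum_{j\ne i}w_j^2\le C_2/\ell. \tag{15}$$

For the first bound, let $\nu=\sigma\|b_i\|$, let $Q$ be the standard Gaussian tail function, and let $q_0=Q^{-1}(\eta/2)$. The noiseless part of $I_i$ exceeds $t-u-q_0\nu$ with probability at least $\eta/2$. Hence $\frac\eta2Q(u/\nu+q_0)\le p\ell$, which gives $\nu^2=O(1/\ell)$.

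For the second bound, suppose that $p\sum_{j\ne i}w_j^2\ge v/\ell$ for a constant $v\ge1$. Choose a set $G\not\ni i$ with $v/\ell\le p\sum_{j\in G}w_j^2\le2v/\ell$. Modify $\mathbf X$ by switching on each inactive $j\in G$ independently with probability $p\,\Gamma\ell w_j/v$, where $\Gamma$ is a constant. Draw the new value from $\mu$ conditioned on having magnitude at least $s$ and the sign of $M_{ij}$.

This raises $I_i$ by at least $s$ times the sum of $w_j$ over the switched indices. That quantity has mean at least $s\Gamma/2$ and variance at most $s$ times its mean. So for a large $\Gamma=\Gamma(s,u,\eta)$, the modified law gives the event $\{I_i>t\}$ probability at least $\eta/2$. Its relative entropy with respect to the original law is therefore at least

$$\tfrac\eta2\log\tfrac1{p\ell}-\log2\ \ge\ \eta\ell/4 .$$

Both laws are products, so the relative entropy is at most the sum of the coordinatewise $\chi^2$ divergences. This sum is at most

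$$\sum_{j\in G}\frac{2}{ps}\Big(\frac{p\,\Gamma\ell w_j}{v}\Big)^2\le\frac{4\Gamma^2\ell}{sv}.$$

Thus $v\le16\Gamma^2/(s\eta)$, and (15) follows.

Now keep each index independently with probability $q=p\ell/(2C_2)$. Call the resulting set $D$, and put

$$\Sigma=\sigma^2I+\frac pq\sum_{j\in D}a_ja_j^T .$$

Condition on $i\in D$ for a good $i$. By (15), with probability at least $\frac12$ no $j\in D$ has $|M_{ij}|>1$. With probability at least $\frac34$, the indices $j\ne i$ with $|M_{ij}|\le1$ contribute at most $4C_2/\ell$ to $b_i^T\Sigma b_i$. So with probability at least $\frac14$ we have $b_i^T\Sigma b_i\le7C_2/\ell$. Since $|\langle b_i,a_i\rangle|=1$, the Cauchy–Schwarz inequality then gives $a_i^T\Sigma^{-1}a_i\ge\ell/(7C_2)$. Consequently

$$\frac{3\eta\,k\ell}{28C_2}\le\mathbb E\sum_{i\in D}\frac pq\,a_i^T\Sigma^{-1}a_i=\mathbb E\operatorname{tr}(I-\sigma^2\Sigma^{-1})\le\frac{mp}{p+\sigma^2}=\frac{m}{1+P/\mathsf{SNR}} .$$

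The last inequality is Jensen's, using $\mathbb E\operatorname{tr}\Sigma\le m(\sigma^2+p)$. ∎
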